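# Bonus Size versus Supply Mismatch in Taxi Repositioning: A Lower Bound on Planar Maps and the Sharp Constant on the Grid

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how well destination bonuses can balance supply and demand in the taxi repositioning game of Li et al. when the city has many regions. Take any planar map of bounded degree, with supplies and demands of order one and independent uniform supply fluctuations of size ε. We prove that bonuses of root-mean-square size B ≥ Cε leave a root-mean-square mismatch of at least cε²/B, however they are computed. On a large periodic grid with a common travel cost below 1 and weak i.i.d. fluctuations, the optimal mismatch is asymptotically σ²/(32B) for ε ≪ B ≤ exp(cε^(−4/3)), where σ² is the variance of supply minus demand. Finally, for the update and step sizes of Li et al., no guarantee that is uniform in the number of regions can raise the exponent 1/4 for both the objective and the drivers' tracking error.**

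## I. Introduction

A ride-hailing platform can move idle drivers by posting a bonus in each region. Li et al. [1] model this as a bi-level problem in which drivers travel at most one hop and the platform minimizes the squared mismatch between supply and demand. Building on [2], they state an $O(k^{-1/4})$ rate under a Polyak–Łojasiewicz (PL) condition. In their experiment, on five regions with random supply and demand, the mismatch tends to zero. We ask how much of this can survive in a large city.

Related work on adaptive incentives [2]–[4] proves convergence for a fixed game. Spatial pricing has been analyzed for a given demand shock [5], and diminishing returns to bonus spending were recently observed numerically [6]. We know of no earlier result on the bonus size needed for a given mismatch in a large random city.

This paper makes three contributions.

1. On every bounded-degree planar map with order-one data and independent uniform supply noise, mismatch times bonus size is at least $c\varepsilon^2$, for bonus sizes $B\ge C\varepsilon$ (Theorem 4). The bound holds for all travel costs and for a fully informed designer.
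2. On a large periodic grid with weak i.i.d. noise and a common travel cost below 1, the optimal product is asymptotically $\sigma^2/32$ for $\varepsilon\ll B\le\exp(c\varepsilon^{-4/3})$ (Theorem 10). The upper end of this range is optimal up to $c$.
3. For the update of [1] with steps of order $k^{-1/2}$, the objective and the tracking error cannot both decay faster than $k^{-1/4}$ uniformly over grids (Theorem 11).

The closest ideas come from two other areas. Bamieh et al. [7] derive dimension-dependent limits for linear networks from the low end of the spectrum. In random matching, the linearization proposed in [8] was justified for the cost in [9] and for the displacement in [10]. Our difficulty is that drivers respond linearly only until a strategy reaches the boundary of its simplex. The lower bounds must also cover bonuses that exploit this saturation.

We use Minty's parametrization [11], the Cramér–Rao argument, an eigenvalue bound from [12], and Lipschitz truncation [13], a version of which also appears in [9]. The exponent $4/3$ is inherited from the Leighton–Shor theorem [14], in the form given in [15]. See [16] for its recent refinement.

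Section II describes the model. Section III proves the two trade-offs, Section IV treats the convergence rate, and Section V concludes.

## II. Basic Setup of the Repositioning Game

The regions $1,\dots,n$ are the nodes of an undirected graph, and $N^i$ consists of $i$ and its neighbors. An *arc* is a pair $(i,j)$ with $j\in N^i$. For an array $w$ on arcs, $\operatorname{row}w$ and $\operatorname{col}w$ are its sums over $j$ and over $i$.

All inner products, the norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ are normalized per region. Thus $\langle f,g\rangle=\frac1n\sum fg$, summed over nodes or arcs.

### A. Drivers at the Lower Level

Region $i$ has supply $v_i$ and demand $d_i$, both in $[1/2,2]$. It sends $w_{ij}=v_ix^{ij}$ drivers to $j$, where $x^i$ is a distribution on $N^i$. The resulting supply is $y=\operatorname{col}w$, and the mismatch vector is $r=y-d$. As in [1, Sec. IV], region $i$ minimizes

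$$u^i=\sum_{j\in N^i}x^{ij}\Big(\frac{y_j}{d_j}+t_{ij}-\theta_j\Big),$$

where $t_{ij}$ is a travel cost and $\theta\in\mathbb R^n$ is the bonus.

The Nash conditions are the optimality conditions of the strictly convex function $\sum_jy_j^2/2d_j+\sum_{i,j}\big(w_{ij}^2/2d_j+(t_{ij}-\theta_j)w_{ij}\big)$. Hence the equilibrium is unique. In terms of the *net price* $p_j=\theta_j-r_j/d_j$, the conditions read

$$\frac{w_{ij}}{d_j}+t_{ij}=\mu_i+p_j+\nu_{ij},\qquad w,\nu\ge0,\quad w_{ij}\nu_{ij}=0,\quad \operatorname{row}w=v. \tag{1}$$

Equivalently, $w_{ij}=d_j(\mu_i+p_j-t_{ij})_+$, with $\mu_i$ fixed by the row sum. So each $p$ determines a mismatch $r[p]$, and this is the equilibrium mismatch of the bonus $\theta=p+r[p]/d$.

### B. Designer at the Upper Level

Let $R(\theta)=\|r\|$ be the equilibrium mismatch, and define

$$R_*(B)=\min\{R(\theta):\|\theta\|\le B\}.$$

The objective of [1] is $f_*=\sum_i(y_i/v_{\rm sum}-d_i/d_{\rm sum})^2$. If $\bar v,\bar d$ are the averages of $v,d$, then $\bar v\sqrt{nf_*}=\|y-(\bar v/\bar d)d\|$. Therefore

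$$\big|\bar v\sqrt{nf_*(\theta)}-R(\theta)\big|\le4|\bar v-\bar d|\quad\text{for all }\theta. \tag{2}$$

## III. Main Results

We consider two random models.

*Assumption 1:* The graph can be drawn without crossings in the plane or on the torus, and its degrees are at most $\Delta$. The demands and travel costs are deterministic. The $v_i$ are independent and uniform on intervals $[v_i^0-\varepsilon,v_i^0+\varepsilon]\subset[1/2,2]$.

*Assumption 2:* The graph is the periodic grid $\mathbb Z_m^2$, so $n=m^2$. We have $t_{ii}=0$, and $t_{ij}=t\in[0,1)$ between neighbors. Also $v_i=1+\varepsilon\xi_i$ and $d_i=1+\varepsilon\xi'_i$, where $(\xi_i)$ and $(\xi'_i)$ are independent i.i.d. families with fixed centered laws on $[-1,1]$. Finally, $\sigma^2:=\operatorname{Var}(v_i-d_i)>0$.

Under Assumption 1, the constants $c,C>0$ depend only on $\Delta$. Under Assumption 2 they depend only on $t$ and the two laws, so $\sigma\asymp\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, all other parameters being fixed.

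Two deterministic lemmas are used throughout.

**Lemma 1:** Let $(w,\mu,\nu)$ solve (1). Let $w'\ge0$ satisfy $w'_{ij}/d_j+t_{ij}=\mu'_i+p'_j+e_{ij}$, and put $v'=\operatorname{row}w'$ and $r'=\operatorname{col}w'-d$. Write $\delta w=w-w'$, and likewise for the other variables. Then

$$\langle\delta w,\delta w/d\rangle+\langle\nu,w'\rangle+\langle e,\delta w\rangle=\langle\delta p,\delta r\rangle+\langle\delta\mu,\delta v\rangle. \tag{3}$$

If the primed variables also solve (1), with $e=\nu'$, all three terms on the left are nonnegative. In particular, $r[\cdot]$ is monotone.

*Proof:* Pair $\delta w_{ij}/d_j=\delta\mu_i+\delta p_j+\nu_{ij}-e_{ij}$ with $\delta w$, and use $\langle\nu,w\rangle=0$. If $e=\nu'$, then $\langle e,\delta w\rangle=\langle\nu',w\rangle\ge0$. ∎

**Lemma 2:** For $a>0$ and $z\in\mathbb R^n$, the equation $ap+r[p]=z$ has a unique solution. Its solution $p^a$ for $z=0$ satisfies

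$$a^2\|p^a\|^2\le\|r[p]\|^2+a^2\|p\|^2\quad\text{for every }p.$$

*Proof:* Minimize $\sum(w_{ij}^2/2d_j+t_{ij}w_{ij})+\sum(r_j-z_j)^2/2a$ over $w\ge0$ with $\operatorname{row}w=v$. The optimality conditions are (1) with $p=(z-r)/a$. Monotonicity gives uniqueness.

For $r=r[p]$, monotonicity also gives $\langle p-p^a,r+ap^a\rangle\ge0$. Hence

$$\|ap^a\|^2\le\langle ap,r\rangle+\langle ap^a,ap-r\rangle\le\langle ap,r\rangle+\tfrac12\|ap^a\|^2+\tfrac12\|ap-r\|^2,$$

which rearranges to the claim. ∎

### A. Lower Bound on Every Planar Map

**Lemma 3** ([12, Theorem 1.2]): For a graph as in Assumption 1, the $k$th smallest eigenvalue of its Laplacian $L$ is at most $Ck/n$, for $1\le k\le n$.

**Theorem 4:** Suppose Assumption 1 holds and $B\ge C\varepsilon$. Every bonus $\theta$, possibly randomized and depending on all the data, with $\mathbb E\|\theta\|^2\le B^2$ satisfies

$$\big(\mathbb E\,R(\theta)^2\big)^{1/2}\ge c\,\varepsilon^2/B.$$

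If also $\sum v_i^0=\sum d_i$ and $B\le c\varepsilon\sqrt n$, the bound holds with $nf_*$ in place of $R^2$.

*Proof:* Fix $0<a\le1$, and let $\mu(v)$ be the multiplier in (1) at $p=p^a(v)$. We show that $\mu(v)$ fluctuates strongly, and deduce that $p^a$ is large.

*Step 1: sensitivity.* The function $\mu_i\mapsto\sum_jd_j(\mu_i+p_j-t_{ij})_+$ has slope at least $1/2$ wherever it is positive. So any two solutions of (1) obey

$$|\delta\mu_i|\le\max_{j\in N^i}|\delta p_j|+2|\delta v_i|. \tag{4}$$

For the solutions at $p^a(v)$ and $p^a(v')$ we have $\delta p=-\delta r/a$, and (3) gives

$$\langle\delta w,\delta w/d\rangle+\|\delta r\|^2/a\le\langle\delta\mu,\delta v\rangle. \tag{5}$$

Together, (4) and (5) show that $\mu(\cdot)$ is Lipschitz.

For any $\varphi\in\mathbb R^n$,

$$\langle\varphi,\delta v\rangle=\tfrac1n\sum_{i,j}\delta w_{ij}(\varphi_i-\varphi_j)+\langle\varphi,\delta r\rangle.$$

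By Cauchy–Schwarz and (5), $\langle\varphi,\delta v\rangle^2\le\langle\delta\mu,\delta v\rangle\langle\varphi,(a+4L)\varphi\rangle$. Put $\Gamma=(a+4L)^{-1}$ and take $\varphi=\Gamma\delta v$. This gives $\langle\delta\mu,\delta v\rangle\ge\langle\delta v,\Gamma\delta v\rangle$. Thus the Jacobian $H$ of $\mu$ satisfies $(H+H^\top)/2\succeq\Gamma$ almost everywhere.

*Step 2: fluctuations.* The uniform density on $[-\varepsilon,\varepsilon]$ is the average of the densities $q(s)=\varepsilon^{-1}\cos^2(\pi s/2\varepsilon)$ and $\varepsilon^{-1}\sin^2(\pi s/2\varepsilon)$. Let $S$ be the random set of regions whose noise is drawn from $q$. Condition on $S$ and on the supplies outside $S$.

The scores $\psi_j=-(q'/q)(v_j-v_j^0)$, $j\in S$, are centered and orthogonal, with variance $\pi^2/\varepsilon^2$. Integration by parts gives $\mathbb E[\psi_j\mu_i]=\mathbb EH_{ij}$. For any deterministic $\mu^0$, Bessel's inequality yields

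$$\sum_{i\in S}\mathbb E(\mu_i-\mu^0_i)^2\ge\frac{\varepsilon^2}{\pi^2}\sum_{i,j\in S}(\mathbb EH_{ij})^2\ge\frac{\varepsilon^2}{\pi^2}\sum_{i,j\in S}\Gamma_{ij}^2.$$

The last step holds because symmetrizing does not increase the Frobenius norm, and this norm is monotone on positive semidefinite matrices. Each pair $i,j$ lies in $S$ with probability at least $1/4$. Removing the conditioning gives

$$\mathbb E\|\mu-\mu^0\|^2\ge\frac{\varepsilon^2}{4\pi^2n}\operatorname{tr}\Gamma^2.$$

By Lemma 3, and because $0$ is an eigenvalue, $L$ has at least $can$ eigenvalues in $[0,a]$. So the right side is at least $c\varepsilon^2/a$.

*Step 3: conclusion.* Take $\mu^0$ to be the multiplier for $p=0$ and $v=v^0$. By (4), $\|\mu-\mu^0\|\le\sqrt{\Delta+1}\,\|p^a\|+2\varepsilon$. Hence $\mathbb E\|p^a\|^2\ge c_*\varepsilon^2/a$ for all $a\le a_0$, where $c_*$ and $a_0$ depend only on $\Delta$.

The net price of $\theta$ satisfies $\|p\|\le\|\theta\|+2R$. Lemma 2 therefore gives

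$$9\,\mathbb ER^2+2a^2B^2\ge c_*\varepsilon^2a.$$

Choose $a=c_*\varepsilon^2/4B^2$, which is at most $a_0$ when $B\ge C\varepsilon$. Then $\mathbb ER^2\ge c_*^2\varepsilon^4/72B^2$. The last assertion follows from (2) and $\mathbb E(\bar v-\bar d)^2\le\varepsilon^2/n$. ∎

### B. Sharp Constant on the Grid

Assumption 2 is now in force, and $\varepsilon$ is small. We solve a linearized problem, repair its solution so that it is strictly feasible, and compare every equilibrium with the repaired solution.

Let $P$ average over the five points of $N^i$, and define

$$\Lambda=5(I-P^2),\qquad (D\varphi)_{ij}=\varphi_j-(P\varphi)_i.$$

Then $\operatorname{row}D\varphi=0$, $\operatorname{col}D\varphi=\Lambda\varphi$ and $\|D\varphi\|^2=\langle\varphi,\Lambda\varphi\rangle$. The symbol of $P$ is $(1+2\cos\omega_1+2\cos\omega_2)/5$. So the symbol $\lambda$ of $\Lambda$ satisfies $\lambda=2|\omega|^2+O(|\omega|^4)$, and $\lambda\asymp|\omega|^2$ on $[-\pi,\pi]^2$.

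Put $\kappa=(1-t)/5$. Let $W_{ij}=\kappa$ between neighbors and $W_{ii}=(1+4t)/5$. Then $W$ is symmetric and stochastic, and $W_{ij}+t_{ij}$ is constant over arcs. For $0<a\le1/2$, set

$$K=a^2(a^2+\Lambda^2)^{-1},\qquad G=a(a+\Lambda)^{-1},\qquad s=v-Wd,$$

$$r^\circ=KPs,\qquad p^\circ=-\Lambda(a^2+\Lambda^2)^{-1}Ps,\qquad g_{ij}=s_i/5+(Dp^\circ)_{ij}.$$

Direct substitution gives

$$\operatorname{row}g=s,\qquad\operatorname{col}g=r^\circ,\qquad\Lambda r^\circ=-a^2p^\circ.$$

Finally, put $\rho=\sigma\sqrt{a/32}$ and $z=r^\circ-ap^\circ$, so that $Gz=r^\circ$.

**Lemma 5:** (i) The kernel of $K$ has absolute sum bounded by an absolute constant, and $\|DG\varphi\|_\infty\le C\sqrt a\,\|\varphi\|_\infty$.

(ii) Fix $b>0$ and suppose $\log(1/a)\le\varepsilon^{-4/3}$. With constants that may also depend on $b$, w.h.p.

$$\|r^\circ\|=\rho(1+O(\sqrt a)),\qquad a\|p^\circ\|=\rho(1+O(\sqrt a)),$$

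$$\|g\|\le C\varepsilon^{1/3},\qquad\|(|g|-b)_+\|\le C\varepsilon^2,\qquad\|(|z|-\sqrt{\varepsilon a})_+\|\le C\varepsilon^{3/2}\sqrt a.$$

*Proof:* (i) The kernel on the torus is the periodization of the kernel $k$ on $\mathbb Z^2$ with symbol $\hat k=1/(1+\lambda^2/a^2)$. Since $|\nabla\lambda|\le C|\omega|$,

$$|\hat k|+a|\nabla^2\hat k|\le C(1+|\omega|^2/a)^{-2}.$$

Parseval's identity gives $\sum_x(1+a|x|^2)^2k(x)^2\le Ca$. Also $\sum_x(1+a|x|^2)^{-2}\le C/a$, so Cauchy–Schwarz gives $\sum|k|\le C$.

Next, $G=\int_0^\infty ae^{-au}e^{-u\Lambda}du$, and $e^{-u\Lambda}$ is convolution with the law of a continuous-time random walk. The number of its jumps by a given unit vector is an independent Poisson variable of mean $2u/5$. So this law differs from its unit shift by at most $C/\sqrt u$ in total variation. Integrating over $u$ proves the second bound.

(ii) The spectral density of $Ps$ is $\sigma^2(1+O(|\omega|^2))$. Near zero, $\lambda$ maps the measure $d\omega/(2\pi)^2$ to $(1+O(\lambda))\,d\lambda/8\pi$. Moreover,

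$$\int_0^\infty\frac{a^4\,d\lambda}{(a^2+\lambda^2)^2}=\int_0^\infty\frac{a^2\lambda^2\,d\lambda}{(a^2+\lambda^2)^2}=\frac{\pi a}4.$$

Hence, as $m\to\infty$, both $\mathbb E\|r^\circ\|^2$ and $a^2\mathbb E\|p^\circ\|^2$ tend to $\rho^2(1+O(a\log(1/a)))$. The same computation with the weight $\lambda^3/(a^2+\lambda^2)^2$ gives $\mathbb E\|g\|^2\le C\varepsilon^2\log(1/a)\le C\varepsilon^{2/3}$ for large $m$.

The entries of $g$ and $z$ are linear forms in independent bounded variables. Khintchine's inequality and translation invariance give $\mathbb Eg_{ij}^{12}\le C\varepsilon^4$ and $\mathbb Ez_i^4\le C\varepsilon^4a^2$. Since $(|g|-b)_+^2\le g^{12}/b^{10}$ and $(|z|-\sqrt{\varepsilon a})_+^2\le z^4/(\varepsilon a)$, the last two bounds hold in mean square.

For fixed $a$, each of the five norms is a convex function of $(\xi,\xi')$ with Euclidean Lipschitz constant $O(n^{-1/2})$. By the convex Poincaré inequality [17, Theorem 3.17], its variance tends to zero. ∎

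For a square $Q\subset\mathbb Z^2$ and a field $h$, let

$$Z_Q(h)=\max_{\emptyset\ne A\subset Q}\frac{|h(A)|}{|\partial A|},$$

where $h(A)=\sum_{i\in A}h_i$ and $\partial A$ is the edge boundary.

**Lemma 6** ([15, Theorem 1.6, Proposition 2.2 and (11)]): If $h$ is i.i.d. standard Gaussian and $Q$ has odd side $l\ge7$, then $\mathbb EZ_Q(h)\asymp(\log l)^{3/4}$.

The cited statements concern connected sets. They extend to all sets because $|\partial A|$ is additive over components.

A *flow* is an antisymmetric array $F$ on arcs, and $\operatorname{div}F=\operatorname{row}F$.

**Lemma 7:** For each $b>0$ there is $c_1>0$ such that, for small $\varepsilon$, w.h.p. $s=\operatorname{div}J+\eta$ for a flow $J$ with $\|J\|_\infty\le b$ and a vector $\eta$ with $\|\eta\|\le\exp(-c_1\varepsilon^{-4/3})$.

*Proof:* Let $\zeta=v-d$. The vector $s-\zeta=(I-W)d$ is the divergence of $\kappa(d_i-d_j)$, which is at most $b/2$ in absolute value. It remains to treat $\zeta$.

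Symmetrization, the contraction principle and Lemma 6 give $\mathbb EZ_Q(\zeta)\le C\varepsilon(\log l)^{3/4}$. Choose an odd $l\asymp\exp(c\varepsilon^{-4/3})$, with $c$ so small that this is at most $b/4$.

The function $Z_Q$ is convex, and it is $1/4$-Lipschitz because $|\partial A|\ge4\sqrt{|A|}$. Convex concentration [17, Theorem 6.10] gives

$$\mathbb P\big(Z_Q(\zeta)>b/2\big)\le e^{-c/\varepsilon^2}\le1/l.$$

Tile the torus with such squares, leaving $O(lm)$ sites uncovered. Call $Q$ good if $Z_Q(\zeta)\le b/2$. For a good square, the max-flow min-cut theorem gives a flow on the edges meeting $Q$, bounded by $b/2$, whose divergence equals $\zeta$ in $Q$. Keep only its values on edges inside $Q$.

The remaining error $\eta$ is bounded. It vanishes except on rims of squares, in bad squares, and at uncovered sites. By the law of large numbers, these sites w.h.p. form a fraction at most $C/l$ of the torus. ∎

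The next lemma combines a bounded flow with a nearly bounded one. It uses the stream function, and hence dimension two.

**Lemma 8:** Let $F^1,F^2$ be flows on $\mathbb Z_m^2$ with equal divergence, and let $\|F^2\|_\infty\le b$. There is a flow $F$ with the same divergence such that

$$\|F\|_\infty\le C_0b,\qquad\|F-F^1\|\le C_0\|(|F^1|-b)_+\|,$$

where $C_0$ is absolute.

*Proof:* Put $E=(|F^1|-b)_+$. If $\|E\|\ge b$, take $F=F^2$.

Otherwise, the horizontal and vertical means of $F^1-F^2$ are $O(b)$. Add a constant flow to $F^2$ to make both means zero. Now $\|F^2\|_\infty\le Cb$, and $F^1-F^2$ is the rotated gradient of a function $\psi$ on the faces, with $|\nabla\psi|\le Cb+E$.

Let $\mathcal M(x)$ be the largest average of $E$ over squares centered at the face $x$. Comparing averages of $\psi$ over dyadic squares by the $\ell^1$ Poincaré inequality gives the standard estimate [18, Theorem 3.2]

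$$|\psi(x)-\psi(x')|\le C\operatorname{dist}(x,x')\big(b+\mathcal M(x)+\mathcal M(x')\big).$$

So $\psi$ is $Cb$-Lipschitz on $U=\{\mathcal M\le b\}$. Extend $\psi|_U$ to a $Cb$-Lipschitz function $\tilde\psi$ on all faces, taking $\tilde\psi=0$ if $U$ is empty. Let $F$ be $F^2$ plus the rotated gradient of $\tilde\psi$.

Then $F=F^1$ on every edge whose two faces lie in $U$, and $|F-F^1|\le Cb+E$ elsewhere. By the $\ell^2$ maximal inequality, the complement of $U$ has density at most $C\|E\|^2/b^2$. This proves both bounds. ∎

**Lemma 9:** There is $c_0>0$ such that, for small $\varepsilon$ and $\exp(-c_0\varepsilon^{-4/3})\le a\le1/2$, w.h.p. there exists $w'\ge\kappa/4$ with $\operatorname{row}w'=v$ and

$$w'_{ij}/d_j+t_{ij}=\mu'_i+p^\circ_j+e_{ij},\qquad\|e\|\le C\varepsilon^{4/3},\qquad\|r'-r^\circ\|\le C\varepsilon^2a,$$

where $r'=\operatorname{col}w'-d$.

*Proof:* Let $b$ be a small constant, fixed below in terms of $\kappa$. Take $J,\eta$ from Lemma 7 and put $c_0=\min(1,c_1/2)$. Then $\|\eta\|\le\varepsilon^2a$.

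The net flow $(\mathcal Fs)_{ij}=g_{ij}-g_{ji}$ is linear in $s$. It satisfies $\|\mathcal F\|\le C/a$ and $\operatorname{div}\mathcal Fs=(I-KP)s$. Define

$$F^1=\mathcal F(s-\eta),\qquad F^2=(I-KP)J,$$

where convolution acts on flows by translation. Both flows have divergence $(I-KP)(s-\eta)$.

By Lemma 5(i), $\|F^2\|_\infty\le C_1b$ for an absolute $C_1\ge2$. By Lemma 5(ii), $\|(|F^1|-C_1b)_+\|\le C\varepsilon^2$. Lemma 8 thus gives a flow $F$ with this divergence, with $\|F\|_\infty\le C_0C_1b$ and $\|F-\mathcal Fs\|\le C\varepsilon^2$.

Let $T_b$ clip values to $[-b,b]$, and set

$$g'_{ij}=T_b\Big(\frac{g_{ij}+g_{ji}}2\Big)+\frac{F_{ij}}2\quad(j\ne i),\qquad g'_{ii}=s_i-\sum_{j\ne i}g'_{ij}.$$

Then $\|g'-g\|\le C\varepsilon^2$ and $\operatorname{row}g'=s$. Also

$$\operatorname{col}g'=s-\operatorname{div}F=r^\circ+(I-KP)\eta.$$

Moreover, $\|g'\|_\infty$ is at most $2\varepsilon$ plus an absolute multiple of $b$. Fix $b$ so that this is at most $\kappa/4$ for small $\varepsilon$.

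Put $w'_{ij}=d_jW_{ij}+g'_{ij}$. Then $w'\ge\kappa/4$, $\operatorname{row}w'=v$ and $r'=\operatorname{col}g'$. Since $W_{ij}+t_{ij}$ is constant and $g_{ij}-p_j^\circ$ depends only on $i$, the stated identity holds with $e_{ij}=g'_{ij}/d_j-g_{ij}$. Finally, $\|e\|\le C\|g'-g\|+C\varepsilon\|g\|\le C\varepsilon^{4/3}$. ∎

**Theorem 10:** Suppose Assumption 2 holds. There are $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $C\varepsilon\le B\le\exp(c\varepsilon^{-4/3})$, w.h.p.

$$\Big|\frac{32\,B\,R_*(B)}{\sigma^2}-1\Big|\le C\Big(\varepsilon^{1/3}+\frac\varepsilon B\Big).$$

The same holds with $\sqrt{nf_*}$ in place of $R$.

*Proof:* Take $a=\sigma^2/32B^2$, so that $\rho=aB=\sigma^2/32B$. With $c=c_0/4$, Lemmas 5 and 9 apply. Put $\gamma=\varepsilon^{1/3}+\sqrt a$, which is $O(\varepsilon^{1/3}+\varepsilon/B)$.

Compare any solution of (1) with $w'$, writing $\delta p=p-p^\circ$ and $\delta r=r-r'$. Identity (3) and the bound $|\langle e,\delta w\rangle|\le\frac14\|\delta w\|^2+\|e\|^2$ give

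$$\tfrac14\|\delta w\|^2+\tfrac\kappa4\|\nu\|_1\le\langle\delta p,\delta r\rangle+\|e\|^2. \tag{6}$$

*Upper bound.* By Lemma 2, choose $p$ with $ap+r[p]=ap^\circ+r'$. Then $\delta p=-\delta r/a$, and (6) gives $\|\delta r\|\le\sqrt a\,\|e\|\le C\varepsilon^{1/3}\rho$. The bonus $\theta=p+r[p]/d$ therefore satisfies

$$R(\theta)\le\rho(1+C\gamma),\qquad\|\theta\|\le B(1+C\gamma).$$

Repeat the construction with $a(1+2C\gamma)^2$ in place of $a$. The new bonus meets the budget $B$, so $R_*(B)\le\rho(1+O(\gamma))$.

*Lower bound.* Let $\|\theta\|\le B$. We may assume $R(\theta)\le\rho$. Then $\|\delta p\|\le C\varepsilon/\sqrt a$ and $\|\delta r\|\le C\varepsilon\sqrt a$. By (6),

$$\|\delta w\|\le C\varepsilon,\qquad\|\nu\|_1\le C\varepsilon^2.$$

The second bound limits what the designer can gain from saturation.

Write $\delta w_{ij}=\delta\mu_i+\delta p_j+\nu_{ij}+h_{ij}$, where $h_{ij}=(1-1/d_j)\delta w_{ij}-e_{ij}$. Then $\|h\|\le C\varepsilon^{4/3}$. Both $\delta w$ and $D\varphi$ have zero row sums, so pairing this equation with $D\varphi$ gives

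$$\langle\varphi,\delta r\rangle-\langle\Lambda\varphi,\delta p\rangle=\langle D\varphi,\nu+h\rangle. \tag{7}$$

Take $\varphi=G\,T_{\sqrt{\varepsilon a}}(z)$, and recall that $Gz=r^\circ$ and $\Lambda r^\circ=-a^2p^\circ$. Lemma 5 and the operator bounds $\|G\|\le1$, $\|\Lambda G\|\le a$ and $\|DG\|\le\sqrt a$ give

$$\|\varphi-r^\circ\|\le C\varepsilon^{3/2}a^{1/2},\qquad\|\Lambda\varphi+a^2p^\circ\|\le C\varepsilon^{3/2}a^{3/2},$$

$$\|D\varphi\|\le C\varepsilon a,\qquad\|D\varphi\|_\infty\le C\varepsilon^{1/2}a.$$

Substituting into (7),

$$|\langle r^\circ,\delta r\rangle+a^2\langle p^\circ,\delta p\rangle|\le C(\varepsilon^{5/2}+\varepsilon^{7/3})a\le C\varepsilon^{1/3}\rho^2.$$

Since $\|r'-r^\circ\|\le C\varepsilon^2a$, it follows that

$$\|r^\circ\|R(\theta)+a^2\|p^\circ\|\|p\|\ge\|r^\circ\|^2+a^2\|p^\circ\|^2-C\varepsilon^{1/3}\rho^2.$$

Here $a\|p\|\le\rho(1+2a)$, while $\|r^\circ\|$ and $a\|p^\circ\|$ both equal $\rho(1+O(\gamma))$. Hence $R(\theta)\ge\rho(1-C\gamma)$.

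The assertion about $f_*$ follows from (2), because $\bar v,\bar d\to1$ in probability. ∎

Taking $\xi$ uniform and $\xi'=0$ shows that the order $\varepsilon^2/B$ in Theorem 4 is attained in this range of $B$.

*Remark (the range of $B$):* The formula fails for $B\ge\exp(C\varepsilon^{-4/3})$. This is a routine consequence of Lemma 6, and we do not claim it as new.

An edge carries net flow at most 2, so $|r(A)|\ge|\zeta(A)|-2|\partial A|$ for every $\theta$. Since $|\partial A|\ge4\sqrt{|A|}$,

$$\sum_{i\in Q}r_i^2\ge16\,(Z_Q(\zeta)-2)_+^2.$$

Let $Q$ consist of $l\times l$ blocks, each of side $l^2$. By the $L^1$ Berry–Esseen bound [19], the standardized block sums can be coupled with independent standard Gaussians, with total expected absolute error $O(1)$. Restricting $A$ to unions of blocks, Lemma 6 gives

$$\mathbb EZ_Q(\zeta)\ge\sigma\big(c(\log l)^{3/4}-C\big)\ge3$$

for an odd $l\asymp\exp(C\varepsilon^{-4/3})$. Jensen's inequality and the law of large numbers over disjoint squares then give $\inf_\theta R(\theta)^2\ge8l^{-6}$ w.h.p.

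## IV. An Example for the Convergence Rate

The trade-off arises because slowly varying imbalances require large bonuses. The same imbalances slow down the algorithm of [1].

Take the grid $\mathbb Z_m^2$ with $t=0$ and $d\equiv1$. At an interior equilibrium, $r=Ps+\Lambda p$ and $\theta=p+r$. So the constant sensitivity of $y$ to $\theta$ used in [1] is $M=\Lambda(I+\Lambda)^{-1}$, and the designer's update is

$$\theta_0=0,\qquad\theta_{l+1}=\theta_l-\alpha_l\big(2M(\tilde y_{l+1}-d)+z_l\big). \tag{8}$$

Here $\tilde y_{l+1}$ is the supply that the learning drivers actually produce. The $z_l$ are martingale differences with $\mathbb E\|z_l\|^2\le\delta_f^2$. We have scaled the objective to $\sum_ir_i^2$, which makes the gradient $n^2$ times larger than in [1].

**Theorem 11:** There are absolute constants $b,c,\tau_0>0$ with the following property. Let $\alpha_l\ge0$ be deterministic, with

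$$\tau:=\sum_{l<k}\alpha_l\ge\tau_0,\qquad\delta_f^2\sum_{l<k}\alpha_l^2\le c\sqrt\tau.$$

Take $m=\lceil\tau^{1/4}\rceil$ and $v_i=1+(b/m)\cos(2\pi i_1/m)$, where $i_1$ is the first coordinate of $i$. Then $\min_\theta R(\theta)=0$. However the drivers learn, the iterates of (8) satisfy

$$\max\Big\{\mathbb ER(\theta_k),\ \frac1\tau\sum_{l<k}\alpha_l\,\mathbb E\|\tilde y_{l+1}-d\|\Big\}\ge c\,\tau^{-1/4}.$$

*Proof:* The vector $\chi_i=\cos(2\pi i_1/m)$ has mean zero. It is an eigenvector of $P$ with eigenvalue at least $1/5$, and of $\Lambda$ with eigenvalue $\lambda\asymp m^{-2}$. Put

$$s=(b/m)\chi,\qquad p'=-\lambda^{-1}Ps,\qquad w'_{ij}=1/5+s_i/5+(Dp')_{ij}.$$

Since $\|Dp'\|_\infty\le Cb$, we can fix $b$ so that $w'\ge1/10$. Then $w'$ solves (1) with $\nu'=0$ and $r'=0$. Hence $\min R=0$. Also $|\langle\chi,p'\rangle|\ge cm$.

For any $\theta$, write $R=R(\theta)$ and compare its equilibrium with $w'$. We have $\delta w_{ij}=\delta\mu_i+\delta p_j+\nu_{ij}$, so

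$$|\delta p_j-\delta p_i|\le|\delta w_{ij}|+|\delta w_{ii}|+\nu_{ij}+\nu_{ii}.$$

Let $X$ be the norm of $\delta p$ minus its mean. The discrete Sobolev inequality $X\le Cm\|\nabla\delta p\|_1$ on the two-dimensional torus gives $X\le Cm(\|\delta w\|+\|\nu\|_1)$. As $r$ has mean zero, (3) yields

$$\|\delta w\|^2+\tfrac1{10}\|\nu\|_1\le XR\le CmR\,(\|\delta w\|+\|\nu\|_1).$$

When $mR$ is small, this forces $\|\delta w\|+\|\nu\|_1\le CmR$, and so $X\le Cm^2R$. Since $\theta=p'+\delta p+r$, there are $c_2,c_3>0$ such that

$$R(\theta)\le c_2/m\quad\Longrightarrow\quad|\langle\chi,\theta\rangle|\ge c_3m.$$

Suppose $\mathbb ER(\theta_k)\le c_2/2m$, since otherwise we are done. Markov's inequality gives $\mathbb E|\langle\chi,\theta_k\rangle|\ge c_3m/2$. On the other hand, $M\chi=\lambda\chi/(1+\lambda)$, so (8) gives

$$\mathbb E|\langle\chi,\theta_k\rangle|\le\frac C{m^2}\sum_{l<k}\alpha_l\,\mathbb E\|\tilde y_{l+1}-d\|+\delta_f\Big(\sum_{l<k}\alpha_l^2\Big)^{1/2}.$$

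For small $c$, the last term is at most $c_3m/4$. So the first sum is at least $cm^3\ge c\tau^{3/4}$. ∎

Now take the steps $\alpha_l=\alpha(l+1)^{-1/2}$ of [1]. Then $\tau\asymp\sqrt k$, and the hypotheses hold for large $k$. Let $y(\theta)$ denote the equilibrium supply. Suppose that, for some $\vartheta\in(1/4,1)$, the bounds

$$\mathbb E[nf_*(\theta_k)]\le Ck^{-\vartheta},\qquad\mathbb E\|\tilde y_{k+1}-y(\theta_k)\|^2\le Ck^{-\vartheta}$$

held for all $k\ge1$ with $C$ independent of $m$. Here $nf_*=R^2$, so both terms in Theorem 11 would be $O(k^{-\vartheta/2})$. This contradicts its lower bound $ck^{-1/8}$.

Thus $1/4$ is a ceiling for such guarantees when they are uniform in the size of the city. This does not exclude faster rates whose constants depend on the city, for example through a PL constant.

## V. Conclusions

Under the stated noise models, halving the mismatch in a large planar city requires bonuses that are, up to constants, twice as large. On a weakly perturbed periodic grid, the optimal product of mismatch and bonus size is asymptotically $\sigma^2/32$, up to bonus sizes $\exp(c\varepsilon^{-4/3})$. We have not determined the best $c$ in this range or the sharp constant for strong noise. We also do not prove an upper bound matching Theorem 11.
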